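# Weak continuity and the existence of convergent algorithms for nonlinear split problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study split variational inequality and equilibrium problems in separable Hilbert spaces whose two parts are linked by a known nonlinear map $\psi$. If $\psi$ is real analytic, an algorithm converging strongly on every consistent problem exists if and only if $\psi$ is locally weakly continuous. For every other analytic $\psi$, no algorithm converges even weakly on all split feasibility problems with a unique solution. For a superposition operator on $L^2(0,1)$ generated by a continuous function of at most linear growth, a convergent algorithm exists only in the affine case. These results concern existence rather than cost: our algorithm solves nonconvex subproblems involving $\psi$.

**Keywords:** nonlinear split problem; variational inequality; equilibrium problem; weak continuity; strong convergence

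## 1 Introduction

Let $H_1,H_2$ be separable real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $\psi:H_1\to H_2$ be a map, called the *link*. This paper concerns the problem of finding $x^*$ with
$$x^*\in \mathrm{VI}(B,C)\quad\text{and}\quad \psi(x^*)\in \mathrm{EP}(F,A).\tag{1.1}$$
Here
$$\mathrm{VI}(B,C)=\{x\in C:\langle Bx,u-x\rangle\ge0\ \ \forall u\in C\},$$
$$\mathrm{EP}(F,A)=\{y\in Q:F(y,v)+\langle Ay,v-y\rangle\ge0\ \ \forall v\in Q\},$$
and $A,B,F$ satisfy the usual monotonicity conditions (Problem 2.1). When $A,B,F$ vanish, (1.1) is the split feasibility problem
$$x^*\in C\quad\text{and}\quad\psi(x^*)\in Q.\tag{1.2}$$
We ask for which links a convergent algorithm exists. There are two reasons for asking.

**Reason 1** For bounded linear links, convergent algorithms are well known [1–4]. Yao, Chen and Liou [5] proposed a version of (1.1) with a nonlinear link. They proved strong convergence when $\psi$ is a weakly continuous, strongly monotone map of $C$ onto itself and $B$ is inverse strongly $\psi$-monotone. In their formulation both constraints become convex in the variable $\psi(x)$. This leaves open the case of one convex constraint on $x$ and another on $\psi(x)$. It also leaves open whether weak continuity is more than a convenience in the proof.

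**Reason 2** Methods for nonlinear links [6, 7] and for nonconvex sets [8, 9] have mainly been developed in finite dimensions. In Hilbert spaces, the preprint [10, Theorem 4.4] asserts strong convergence of a projection scheme for every Lipschitz link. Example 5.2 below shows that no scheme can have this property.

We prove that weak continuity is the deciding condition.

* If $\psi$ is piecewise weakly continuous, an outer approximation algorithm converges strongly on every consistent problem (1.1). The link need not be monotone, injective or smooth, and the solution set need not be convex (Theorem 3.2).
* Suppose that $\psi$ has a uniformly continuous derivative on a ball and is weakly continuous on no smaller ball. Then every algorithm fails to converge weakly to the solution of some uniquely solvable problem (1.2). Randomization and iterated limits, if measurable, do not help (Theorem 4.1).
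* We obtain necessary and sufficient conditions for analytic links (Theorem 5.1) and for superposition operators (Theorem 5.3). We obtain one for all continuous links after a fixed weakly continuous component is appended (Theorem 5.4).

The main work is the second result. It finds, inside every such smooth link, a family of convex sets whose solutions are the infinite branches of arbitrary trees.

Several tools are borrowed. The cuts in our algorithm are those of the shrinking projection method [11], and its least-index rule is a device from selection theory; compare [12]. Resisting oracles go back to [13]. Coding by trees is standard in descriptive set theory [14], and Kaufman [15] obtained related non-Borel results for norm-attaining functionals. Neumann [16] classified the computational content of nonexpansive fixed point problems, where the solution set is convex. Counting the limits that an algorithm needs is the subject of [17].

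## 2 Preliminaries

Balls are open unless stated otherwise, and $\mathbb B(z,R)$ has center $z$ and radius $R$. We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection. For $\lambda\in H_2$, put $f_\lambda=\langle\lambda,\psi(\cdot)\rangle$. We fix an orthonormal basis $(e_k)$ of $H_1$.

### 2.1 Weak continuity

The map $\psi$ is *weakly continuous on* a set $M$ if $x_n\rightharpoonup x$, with $x_n,x\in M$, implies $\psi(x_n)\rightharpoonup\psi(x)$. Weak upper semicontinuity is also understood sequentially. We call $\psi$ *locally weakly continuous* if it is weakly continuous on a ball about each point. We call it *piecewise weakly continuous* if its graph $\Gamma$ is a countable union of weakly compact subsets of $H_1\times H_2$.

Local weak continuity implies piecewise weak continuity. Indeed, countably many closed balls on which $\psi$ is weakly continuous cover $H_1$, and the graph over each is weakly compact.

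### 2.2 The split problem

**Problem 2.1** Solve (1.1) under the following assumptions:

(A1) $B:C\to H_1$ satisfies $\langle Bx-Bu,x-u\rangle\ge\alpha\|Bx-Bu\|^2$, where $\alpha>0$;

(A2) $A:Q\to H_2$ satisfies the same inequality with a constant $\beta>0$;

(A3) $F:Q\times Q\to\mathbb R$ vanishes on the diagonal, satisfies $F(y,v)+F(v,y)\le0$, is upper semicontinuous along segments in its first variable, and is convex and lower semicontinuous in its second.

For $w\in H_2$ there is a unique $Jw=z\in Q$ with $\beta F(z,v)+\langle v-z,z-w\rangle\ge0$ for all $v\in Q$, and $J$ is firmly nonexpansive [18]. Hence
$$S_1=P_C(I-\alpha B)P_C,\qquad S_2=J(I-\beta A)P_Q$$
are nonexpansive, with fixed point sets $\mathrm{VI}(B,C)$ and $\mathrm{EP}(F,A)$. For (1.2) they are $P_C$ and $P_Q$.

**Definition 2.2** An *algorithm* for $\psi$ is a rule which, at each step, uses the answers received so far to produce an iterate in $H_1$ and two points at which $S_1$ and $S_2$ are then evaluated. The rule may depend on $\psi$ in any way and need not be measurable.

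The link is *solvable* if some algorithm converges strongly to a solution of every consistent instance of Problem 2.1. It is *weakly solvable* if some algorithm converges weakly to the solution of every instance of (1.2) that has exactly one solution.

Methods with finitely many evaluations per iteration are included, by repeating iterates. Every solvable link is weakly solvable.

### 2.3 Trees

Let $\mathbb N=\{1,2,\dots\}$. For a finite sequence $s$ in $\mathbb N$, let $|s|$ be its length and $sn$ its extension by $n$. A *tree* is a nonempty set $T$ of finite sequences that is closed under initial segments. Its set of *branches* $[T]$ consists of those $b\in\mathbb N^{\mathbb N}$ whose initial segments $b|k$ all belong to $T$. Identified with their indicator functions, the trees form a compact metrizable space.

### 2.4 Useful lemmas

**Lemma 2.3** (Lyusternik–Graves) *Let $G$ be a $C^1$ map from a neighborhood of $\overline{\mathbb B}(v,\rho)$ to $\mathbb R^2$. Suppose that $\|G'(u)^*\xi\|\ge\sigma|\xi|$ on this ball for all $\xi\in\mathbb R^2$. If $|w-G(v)|<\sigma\rho$, then $w\in G(\mathbb B(v,\rho))$.*

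*Proof* Choose $\sigma'<\sigma$ with $|w-G(v)|<\sigma'\rho$. Ekeland's principle gives $u\in\mathbb B(v,\rho)$ minimizing $|G(\cdot)-w|+\sigma'\|\cdot-u\|$ on the closed ball. If $G(u)\ne w$, the gradient of the first term at $u$ has norm at least $\sigma$, which is impossible. □

**Lemma 2.4** ([14, Theorems 13.7 and 22.4]) *Every Borel subset of $\{0,1\}^{\mathbb N}$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection. No single class $\boldsymbol\Sigma^0_\xi$, $\xi<\omega_1$, contains all Borel subsets of $\{0,1\}^{\mathbb N}$.*

## 3 Algorithm and convergence analysis

Suppose that $\Gamma=\bigcup_i\Gamma_i$ with each $\Gamma_i$ weakly compact. Fix a dense sequence $(d_i)$ in $H_1\times H_2$, and define the weakly compact sets
$$\Gamma(i_0,\dots,i_k)=\Gamma_{i_0}\cap\bigcap_{l=1}^k\overline{\mathbb B}(d_{i_l},2^{-l}).$$

**Algorithm 3.1**

Step 0. (Initialization) Put $D_0=H_1\times H_2$.

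Step 1. (Selection step) For $k=0,\dots,n$ in turn, let $i_k$ be the least index for which $\Gamma(i_0,\dots,i_k)$ meets $D_n$. Choose
$$z_n=(x_n,y_n)\in D_n\cap\Gamma(i_0,\dots,i_n).$$

Step 2. (Cutting step) Put
$$D_{n+1}=\{(x,y)\in D_n:\ \|S_1x_n-x\|\le\|x_n-x\|,\ \|S_2y_n-y\|\le\|y_n-y\|\}.$$

The set $D_n$ is an intersection of at most $2n$ closed half-spaces. Step 1 involves only these half-spaces and the known link. It is nonconvex in general, and we make no claim about its cost.

**Theorem 3.2** *Let $\psi$ be piecewise weakly continuous and let Problem 2.1 be consistent. Then Algorithm 3.1 is well defined, and there is a solution $x^*$ such that $x_n\to x^*$ and $\psi(x_n)\to\psi(x^*)$ in norm. In particular, $\psi$ is solvable.*

**Remark 3.3** Let $\Sigma$ be the set of pairs $(x,\psi(x))$ with $x$ a solution, and let $D_\infty=\bigcap_nD_n$. Nonexpansiveness gives $\Sigma\subset D_\infty$.

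Conversely, suppose that a subsequence of $(z_n)$ converges in norm to $(x,y)\in\Gamma\cap D_\infty$. Along it, $\|S_1x_n-x\|\le\|x_n-x\|\to0$, so $S_1x=x$. Likewise $S_2y=y$. Hence $(x,y)\in\Sigma$.

**Remark 3.4** If $\psi$ is weakly continuous on $H_1$, one may instead take for $z_n$ a nearest point of $\Gamma\cap D_n$ to a fixed anchor $a$. The sequence is then bounded. Each weak cluster point $z$ lies in $\Gamma\cap D_\infty$, so
$$\|z_n-a\|\le\|z-a\|\le\operatorname{dist}(a,\Sigma).$$
Thus $z$ is a strong cluster point and, by Remark 3.3, a nearest point of $\Sigma$ to $a$. The whole sequence converges strongly whenever that nearest point is unique. This holds for all $a$ outside a meager set [19].

*Proof of Theorem 3.2* Since $\emptyset\ne\Sigma\subset\Gamma\cap D_n$, Step 1 is possible. Apply its least-index rule to $D_\infty$, obtaining $i_0^*,i_1^*,\dots$. The sets $D_\infty\cap\Gamma(i_0^*,\dots,i_k^*)$ are nonempty, weakly compact and decreasing, so they have a common point $z^*$.

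We claim that, for each $k$, Step 1 chooses $i_0^*,\dots,i_k^*$ for all large $n$. Assume this for the indices before $k$. If $i<i_k^*$, the weakly compact set $\Gamma(i_0^*,\dots,i_{k-1}^*,i)$ misses $D_\infty$, and therefore misses $D_n$ for large $n$. For $i=i_k^*$ it meets every $D_n$. This proves the claim.

Consequently, for each $k\ge1$ we have $\|z_n-z^*\|\le2^{1-k}$ for large $n$. So $z_n\to z^*$, and $z^*\in\Sigma$ by Remark 3.3. □

## 4 Nonexistence of convergent algorithms

We give any family of nonempty closed convex subsets of $H_1$ the $\sigma$-algebra generated by the maps $C\mapsto P_Cw$, $w\in H_1$.

**Theorem 4.1** *Suppose that $\psi$ has a uniformly continuous Fréchet derivative on a ball $U\subset H_1$ and is weakly continuous on no ball contained in $U$. Then there are a closed convex set $Q$ and a family $\mathcal C$ of closed convex subsets of $U$ such that (1.2) has exactly one solution $x(C)$ for each $C\in\mathcal C$, and the following hold.*

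(a) *For every algorithm there is $C\in\mathcal C$ on which its iterates do not converge weakly to $x(C)$.*

(b) *For every probability space $(\Omega,\mathbb P)$ and every jointly measurable map $X:\mathcal C\times\Omega\to H_1$, there is $C\in\mathcal C$ with $\mathbb P\{X(C,\cdot)=x(C)\}=0$.*

**Remark 4.2** A pointwise weak limit of measurable maps into $H_1$, set equal to $0$ where it does not exist, is measurable. Thus (b) applies to randomized algorithms with measurable rules, to iterated limits, and to measurable methods that use all of $P_C$ at once.

### 4.1 Convex sets that code trees

Let $K=\{\sum_k2^{-k}\xi_ke_k:|\xi_k|\le1\}$. This is a compact convex subset of the unit ball. It contains $0$, and $\max_K\langle u,\cdot\rangle>0$ for every $u\ne0$.

**Definition 4.3** A *scheme* in $U$ consists of balls $V_s$ and sets $K_s=x_s+\delta_sK\subset V_s$, with $\delta_s>0$, indexed by all finite sequences. We require $\overline V_\emptyset\subset U$ and, for each $s$:

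* the closed balls $\overline V_{sn}$ are pairwise disjoint subsets of $V_s\setminus\{x_s\}$;
* $\operatorname{diam}V_{sn}\le2^{-|s|-n}$;
* the centers of $V_{sn}$ converge weakly to $x_s$ as $n\to\infty$.

For $b\in\mathbb N^{\mathbb N}$, let $x_b$ be the common point of the balls $V_{b|k}$. For a tree $T$, put $C_T=\overline{\operatorname{conv}}\bigcup_{s\in T}K_s$. The scheme *codes* a set $M$ if
$$C_T\cap M=\{x_b:b\in[T]\}\quad\text{for every tree }T.$$

**Proposition 4.4** *Let $\psi$ be continuous on $U$, let $Q$ be closed and convex, and suppose that a scheme in $U$ codes $\psi^{-1}(Q)$. Then the conclusions of Theorem 4.1 hold for*
$$\mathcal C=\{C_T:T\text{ has exactly one branch}\}.$$

*Proof* (a) Let $T$ be a finite tree, $s\in T$, $w\in H_1$ and $p=P_{C_T}w$. Then
$$P_{C_{T\cup\{sn\}}}w=p\quad\text{for all large }n.\tag{4.1}$$
This is clear if $w=p$. Otherwise,
$$\langle w-p,x_s\rangle<\max_{K_s}\langle w-p,\cdot\rangle\le\langle w-p,p\rangle.$$
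So for large $n$ the ball $V_{sn}$ lies in the half-space $\langle w-p,\cdot-p\rangle\le0$, which gives (4.1).

Since $x_\emptyset\notin\overline V_{(1)}$, there are $u\in H_1$, $c\in\mathbb R$ and $n_0$ such that
$$\langle u,\cdot\rangle<c\ \text{ on }\overline V_{(1)},\qquad \langle u,\cdot\rangle>c+1\ \text{ on }\overline V_{(n)}\quad(n\ge n_0).$$
Given an algorithm, we grow finite trees $T_k$, starting with $T_1=\{\emptyset,(1)\}$. Each consists of a main chain through $(1)$ and some side chains starting at the root. One chain is active, initially the main one.

At step $k$, let $z_k$ be the iterate. Answer the queries using $C_{T_k}$ and $Q$, and update the active chain as follows.

* If the main chain is active and $\langle u,z_k\rangle<c$, activate a new side chain.
* If a side chain is active and $\langle u,z_k\rangle>c+1$, abandon it and activate the main chain.

Obtain $T_{k+1}$ by adding one node at the end of the active chain. A new side chain begins with an unused node $(n)$, $n\ge n_0$. By (4.1), the node can be chosen so that all answers given so far remain correct.

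Let $T=\bigcup_kT_k$. The set $C_T$ is the closure of the increasing union of the $C_{T_k}$. Hence all answers are correct for $C_T$, and $(z_k)$ is the run of the algorithm on $C_T$.

Suppose that the active chain changes infinitely often. Then the main chain is the only branch of $T$, and $\langle u,z_k\rangle$ does not converge.

Otherwise the last active chain is the only branch $b$. If it is the main chain, then eventually $\langle u,z_k\rangle\ge c>\langle u,x_b\rangle$. If it is a side chain, then eventually $\langle u,z_k\rangle\le c+1<\langle u,x_b\rangle$. In every case $C_T\in\mathcal C$ and the algorithm fails.

(b) For fixed $w$, the map $T\mapsto P_{C_T}w$ is Borel. Indeed, it is the pointwise limit of the locally constant maps obtained by restricting $T$ to sequences with length and entries at most $k$. Also, $P_{C_T}w$ is continuous in $w$.

Suppose that $X$ violates (b). On the set of trees with exactly one branch, the condition
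$$\mathbb P\{X(C_T,\cdot)\in C_T\cap\psi^{-1}(Q)\cap\overline V_{(1)}\}>0$$
is relatively Borel, since $x\in C_T$ means $P_{C_T}x=x$. It holds exactly when the branch begins with $1$. So there is a Borel set $E$ of trees such that a tree with a unique branch belongs to $E$ if and only if that branch begins with $1$.

Let $Y\subset\{0,1\}^{\mathbb N}$ be Borel. Apply Lemma 2.4 to $Y$ and to its complement, and prefix the two closed sets by $1$ and $2$. This gives a closed set $N\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:N\to\{0,1\}^{\mathbb N}$ such that $\pi(b)\in Y$ exactly when $b$ begins with $1$. Define
$$T_z=\{b|k:\ k\ge0,\ b\in N,\ \pi(b)|k=z|k\}.$$
The map $z\mapsto T_z$ is continuous. Since $N$ is closed and $\pi$ is continuous, $[T_z]=\{\pi^{-1}(z)\}$. Hence $Y=\{z:T_z\in E\}$.

Every Borel set $Y$ therefore belongs to any class $\boldsymbol\Sigma^0_\xi$ that contains $E$. This contradicts Lemma 2.4. □

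### 4.2 Two geometric lemmas

The difficulty in constructing a scheme is that taking convex hulls may create unwanted solutions. The next lemma controls one level of the tree. Convex combinations may have countably many terms.

**Lemma 4.5** *Let $f:\mathbb B(z,4R)\to\mathbb R$ have a uniformly continuous derivative and fail to be weakly upper semicontinuous on $\mathbb B(z,R)$. Then there are points $v_n\rightharpoonup x$ and numbers $\delta,\kappa>0$ such that $f(v_n)$ converges, the closed $\delta$-balls about $x,v_1,v_2,\dots$ are disjoint subsets of $\mathbb B(z,4R)$, and the following holds.*

*If $p=\sum_{j\ge0}a_jp_j$ is a convex combination with $\|p_0-x\|\le\delta$ and $\|p_n-v_n\|\le\delta$ for $n\ge1$, then either*

(i) $f(p)<\inf\{f(u):u\in\bigcup_n\overline{\mathbb B}(v_n,\delta)\}$, *or*

(ii) $f(p)\le f(p_n)-\kappa\|p-p_n\|$ *for some $n\ge1$ with $a_n>0$.*

*Proof* The derivative is bounded, so $f$ is Lipschitz. Choose $x\in\mathbb B(z,R)$, a sequence $g_j\rightharpoonup0$ with $\|g_j\|\le2R$, and $k>0$ such that
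$$\lim_jf(x+g_j)-4kR^2>f(x).$$
Let $E_N=\overline{\operatorname{span}}\{e_i:i>N\}$ and
$$m_N=\sup\{f(x+h)-k\|h\|^2:h\in E_N,\ \|h\|\le2R\}.$$
These numbers decrease to a limit $m$. Since $\|g_j-P_{E_N}g_j\|\to0$ for each $N$, we have $m>f(x)$.

Choose vectors $h_n$ with finite, successive supports such that $\|h_n\|\le2R$ and $f(x+h_n)-k\|h_n\|^2\to m$. We may assume $\|h_n\|\to r$, and $r>0$ because $m>f(x)$. Put
$$v_n=x+h_n,\qquad\gamma=kr^2,\qquad c=m+\gamma=\lim_nf(v_n).$$
Choose $\tau\in(0,1/2)$ such that
$$8R\|f'(u)-f'(u')\|\le\gamma/4\quad\text{whenever }\|u-u'\|\le8R\tau,\tag{4.2}$$
and let $\eta=\gamma\tau/20$. Fix $N$ with $m_N\le m+\eta$. After discarding finitely many terms,
$$h_n\in E_N,\qquad\|h_n\|\ge r/2,\qquad k\|h_n\|^2\le\gamma+\eta,\qquad f(v_n)\ge c-\eta.$$
Take $0<\delta<r/4$ with $\delta\operatorname{Lip}(f)\le\eta$. The closed balls are then disjoint and lie in $\mathbb B(z,4R)$, and
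$$f\ge c-2\eta\quad\text{on each }\overline{\mathbb B}(v_n,\delta).\tag{4.3}$$

Given $p$, let $\bar a=\max_{n\ge1}a_n$ and $h=\sum_{n\ge1}a_nh_n$. Then $h\in E_N$, $\|h\|\le2R$ and $\|p-x-h\|\le\delta$. By orthogonality, $k\|h\|^2\le\gamma\bar a+\eta$. Therefore
$$f(p)\le m_N+k\|h\|^2+\eta\le c+3\eta-\gamma(1-\bar a).\tag{4.4}$$
If $\bar a<1-\tau$, then (4.3) and (4.4) give (i).

Otherwise $a_n\ge1-\tau$ for some $n\ge1$. If $a_n=1$, (ii) is trivial. If not, write $p=p_n+(1-a_n)(p'-p_n)$, where $p'$ is a convex combination of the other $p_j$. Let $\ell(t)=f(p_n+t(p'-p_n))$. Apply (4.4) to the combination with $t=\tau$, and (4.3) to $p_n$. This gives
$$\ell(\tau)-\ell(0)\le5\eta-\gamma\tau=-3\gamma\tau/4.$$
By the mean value theorem and (4.2), $\ell'\le-\gamma/2$ on $[0,\tau]$. Since $\|p-p_n\|\le8R(1-a_n)$, (ii) holds with $\kappa=\gamma/(16R)$. □

The conclusion persists on passing to a subsequence of $(v_n)$. The second lemma combines the levels.

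**Lemma 4.6** *Let $\psi$ be continuous on $U$. Consider a scheme in $U$ and sets $\Lambda_s\subset H_2$ with the following properties.*

(S1) *$\Lambda_{sn}\subset\Lambda_s$, and $\bigcap_k\Lambda_{b|k}\ne\emptyset$ for every $b$.*

(S2) *For $\lambda\in\Lambda_s$, the infimum $\theta(\lambda)=\inf_bf_\lambda(x_b)$ is unchanged if it is taken only over those $b$ that extend $s$.*

(S3) *Let $p=\sum_{j\ge0}a_jp_j$ be a convex combination with $p_0\in K_s$ and $p_n\in\overline V_{sn}$. Then either*

* *$f_\lambda(p)<\inf\{f_\lambda(u):u\in\bigcup_n\overline V_{sn}\}$ for some $\lambda\in\Lambda_s$, or*
* *there is $n\ge1$ with $a_n>0$ such that $p=p_n$ or $f_\lambda(p)<f_\lambda(p_n)$ for all $\lambda\in\Lambda_{sn}$.*

*Then the scheme codes $\psi^{-1}(Q)$, where $Q=\overline{\operatorname{conv}}\{\psi(x_b):b\in\mathbb N^{\mathbb N}\}$.*

*Proof* Fix a tree $T$. If $b\in[T]$, then $x_b=\lim_kx_{b|k}\in C_T$ and $\psi(x_b)\in Q$. We prove the reverse inclusion.

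For $s\in T$, let $C_s\subset\overline V_s$ be the closed convex hull of the sets $K_{s'}$ with $s'\in T$ equal to or extending $s$. Every $p\in C_s$ is a convex combination
$$p=a_0p_0+\sum_{n:\,sn\in T}a_np_n,\qquad p_0\in K_s,\quad p_n\in C_{sn}.\tag{4.5}$$
To see this, approximate $p$ by finite combinations of this form. Pass to a diagonal subsequence along which each coefficient converges and each point converges weakly. For every $u$, the supremum of $|\langle u,\cdot-x_s\rangle|$ on $\overline V_{sn}$ tends to $0$ as $n\to\infty$. Hence the limits satisfy $p-x_s=\sum_ja_j(p_j-x_s)$ with $\sum_ja_j\le1$. The missing weight sits at $x_s\in K_s$ and can be merged with $p_0$.

Now let $p^0\in C_T$ with $\psi(p^0)\in Q$. Then $f_\lambda(p^0)\ge\theta(\lambda)$ for all $\lambda$.

Suppose that $s\in T$ has length $k$, and that $p^k\in C_s$ satisfies $f_\lambda(p^k)\ge\theta(\lambda)$ for $\lambda\in\Lambda_s$. Decompose $p^k$ as in (4.5). Property (S2) excludes the first alternative of (S3). So there are $sn\in T$ and $p^{k+1}\in C_{sn}$ with
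$$f_\lambda(p^{k+1})\ge f_\lambda(p^k)\qquad(\lambda\in\Lambda_{sn}),$$
and the inequality is strict unless $p^{k+1}=p^k$.

Induction produces $b\in[T]$ with $p^k\to x_b$. Take $\lambda\in\bigcap_k\Lambda_{b|k}$. By (S2) and continuity, $\theta(\lambda)=f_\lambda(x_b)$. The sequence $f_\lambda(p^k)$ is nondecreasing, starts at or above $\theta(\lambda)$, and converges to $\theta(\lambda)$. It is therefore constant. All the $p^k$ coincide, and $p^0=x_b$. □

### 4.3 Proof of Theorem 4.1

By Proposition 4.4, it suffices to find a scheme coding $\psi^{-1}(Q)$ for some closed convex $Q$. Let $L$ be a Lipschitz constant of $\psi$ on $U$.

**Case 1: $\psi'$ has rank at least two at some point of $U$.**

There are $\nu\in H_2$, $\sigma>0$, a ball $V$ with $\overline V\subset U$, and a ball $\Lambda\subset H_2$ such that
$$\|\psi'(u)^*(\xi_1\nu+\xi_2\lambda)\|\ge\sigma|\xi|\qquad(u\in V,\ \lambda\in\Lambda\cup(-\Lambda),\ \xi\in\mathbb R^2).\tag{4.6}$$
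Call a pair of balls $(V,\Lambda)$ *good* if, for all balls $V'\subset V$ and $\Lambda'\subset\Lambda$, some $f_\lambda$ with $\lambda\in\Lambda'$ is not weakly upper semicontinuous on $V'$.

If our pair is not good, take $V',\Lambda'$ witnessing this. Then $(V',-\Lambda')$ is good. Otherwise there would be a ball on which $f_\lambda$ is weakly continuous for a nonempty open set of $\lambda$, and hence by linearity for all $\lambda$, contrary to hypothesis. We may therefore start with a good pair $(V_\emptyset,\Lambda_\emptyset)$ satisfying (4.6).

Suppose that the balls $V_s=\mathbb B(z,4R)$ and $\Lambda_s$ have been chosen. Pick $\lambda_0\in\Lambda_s$ such that Lemma 4.5 applies to $f_{\lambda_0}$, and obtain $x,v_n,\delta,\kappa$. Set $x_s=x$ and $\delta_s=\delta$. We may assume $\psi(v_n)\rightharpoonup y$. Then the map
$$G(u)=\big(\langle\nu,\psi(u)-y\rangle,\ \langle\lambda_0,\psi(u)-y\rangle\big)$$
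satisfies $G(v_n)\to0$. We now move the points $v_n$ slightly, so that their images under $G$ lie on a parabola.

Put $t_n=2^{-n}t$ and $\lambda_n=\lambda_0-2t_n\nu$. Here $t\in(0,1)$ is so small that $3t/\sigma<\delta$, and that $\lambda_n\in\Lambda_s$ and $L\|\lambda_n-\lambda_0\|<\kappa$ for all $n$. Pass to a subsequence of $(v_n)$ with $|G(v_n)|\le t_n$. By (4.6) and Lemma 2.3, there are points $u_n$ with
$$\|u_n-v_n\|<3t_n/\sigma,\qquad G(u_n)=(t_n,t_n^2).$$
Thus $u_n\rightharpoonup x_s$, and for $j\ne n$,
$$f_{\lambda_n}(u_j)-f_{\lambda_n}(u_n)=(t_j-t_n)^2\ge(t_j^2+t_n^2)/8.\tag{4.7}$$

Choose a ball $V_{sn}\subset\mathbb B(v_n,\delta)$ centered at $u_n$, of diameter at most $2^{-|s|-n}$, such that
$$|f_\lambda(u)-f_\lambda(u_n)|\le t_n^2/16\qquad(u\in\overline V_{sn},\ \lambda\in\Lambda_s).$$
Choose a ball $\Lambda_{sn}$ centered at $\lambda_n$, with closure in $\Lambda_s$, on which
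$$L\|\lambda-\lambda_0\|<\kappa,\qquad 8RL\|\lambda-\lambda_n\|\le t_n^2/16.$$
These choices and (4.7) give
$$f_\lambda(u')\ge f_\lambda(u)\qquad(\lambda\in\Lambda_{sn},\ u\in\overline V_{sn},\ u'\in\overline V_{sj},\ j\ne n).\tag{4.8}$$

This recursion defines a scheme. Property (S1) follows from weak compactness of closed balls. For (S2), compare a sequence $b$ that does not extend $s$ with one that does, and apply (4.8) at the first place where they differ. Property (S3) follows from Lemma 4.5, because $f_\lambda-f_{\lambda_0}$ has Lipschitz constant less than $\kappa$ for $\lambda\in\Lambda_{sn}$. Lemma 4.6 completes this case.

**Case 2: $\psi'$ has rank at most one throughout $U$.**

Since $\psi$ is not constant, some $f=f_\lambda$ has a positive derivative in a unit direction $e$ at some point. Write $x=x'+te$ with $x'\perp e$. By the inverse function theorem, $x\mapsto(x',f(x))$ is a bi-Lipschitz diffeomorphism from an open set $O\subset U$ onto $W\times I$. Here $W$ is a ball in $e^\perp$, $I$ is an open interval, and $\partial_ef$ is bounded away from zero on $O$.

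Write the inverse as $(x',c)\mapsto x'+g_c(x')e$. The derivative of $g_c$ is $-\partial_{x'}f/\partial_ef$, evaluated on the graph, and is uniformly continuous. On $O$ we have $\ker\psi'=\ker f'$. Hence $\psi(x'+g_c(x')e)$ does not depend on $x'$, and $\psi$ is a continuous function of $f$ on $O$. It follows that $f$ is weakly continuous on no ball in $O$.

We claim that some $g_c$ is weakly continuous on no ball in $W$. Suppose not. Baire's theorem, applied with a countable base of balls, gives a ball $W'$ and an open interval $I'$ such that $g_c$ is weakly continuous on $W'$ for a dense set of $c\in I'$. Since $g_c$ is Lipschitz in $c$, uniformly on $W$, this holds for every $c\in I'$. Let $x_n=x_n'+t_ne\rightharpoonup x$ in the part of $O$ corresponding to $W'\times I'$, and put $c=f(x)$. Then
$$|f(x_n)-c|\le\operatorname{Lip}(f)\,|t_n-g_c(x_n')|\to0.$$
So $f$ is weakly continuous on a nonempty open subset of $O$, a contradiction.

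Fix $c$ as in the claim. After shrinking $W$, and $O$ with it, there is a sign $\varepsilon=\pm1$ such that $\varepsilon g_c$ is weakly upper semicontinuous on no ball in $W$. The function
$$\chi(x'+te)=\varepsilon(g_c(x')-t)$$
is then weakly upper semicontinuous on no ball in $O$. Its zero set in $O$ is $O\cap\psi^{-1}(Q)$, where $Q=\{y:\langle\lambda,y\rangle=c\}$.

We build a scheme for the scalar link $\chi$, with $\overline V_\emptyset\subset O$, with $\Lambda_s=\{1\}$, and with every $V_s$ centered at a zero of $\chi$. Given $V_s$ with center $z$, apply Lemma 4.5 to $\chi$ on a small ball $\mathbb B(z,4R)$. The limit $c_0=\lim_n\chi(v_n)$ satisfies $|c_0|\le4R\operatorname{Lip}(\chi)$.

Translate this ball, the point $x$ and all the $v_n$ by $\varepsilon c_0e$. This lowers $\chi$ by exactly $c_0$, so the alternative of Lemma 4.5 is preserved. If $R$ is small, the translated ball lies in $V_s$. Now $\chi(v_n)\to0$, and the points
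$$u_n=v_n+\varepsilon\chi(v_n)e$$
are zeros of $\chi$ converging weakly to $x$. Discard finitely many terms so that $\|u_n-v_n\|<\delta$. Set $x_s=x$ and $\delta_s=\delta$, and take sufficiently small balls $V_{sn}\subset\mathbb B(v_n,\delta)$ about $u_n$.

Property (S1) is trivial, and (S3) follows from Lemma 4.5. Property (S2) holds because $\chi(x_b)=0$ for all $b$. By Lemma 4.6 the scheme codes $\chi^{-1}(0)$. Since every $C_T$ lies in $O$, it also codes $\psi^{-1}(Q)$. □

## 5 Characterizations of solvable links

A map $\psi$ is *real analytic* if near each $x$ it has an expansion $\psi(x+h)=\sum_kP_k(x)(h)$, where the $P_k(x)$ are continuous $k$-homogeneous polynomials and $\sum_k\|P_k(x)\|\rho^k<\infty$ for some $\rho>0$. Such a map is $C^\infty$, the maps $x\mapsto P_k(x)=D^k\psi(x)/k!$ are analytic, and the identity theorem holds; see [20].

**Theorem 5.1** *For a real analytic link $\psi:H_1\to H_2$, the following are equivalent:*

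(a) *$\psi$ is weakly continuous on some ball;*

(b) *$\psi$ is locally weakly continuous;*

(c) *$\psi$ is solvable;*

(d) *$\psi$ is weakly solvable.*

*If they fail, both conclusions of Theorem 4.1 hold. If $\psi$ is a continuous polynomial, they are equivalent to weak continuity on $H_1$.*

*Proof* Theorem 3.2 gives (b)⇒(c), and (c)⇒(d) is immediate. The derivative of $\psi$ is Lipschitz on some ball. So if (a) fails, Theorem 4.1 applies and (d) fails.

For (a)⇒(b), let $\psi$ be weakly continuous on a ball $V$. In the Banach space of continuous $k$-homogeneous polynomials, the weakly continuous ones form a closed subspace $\mathcal W_k$. For $x\in V$,
$$k!\,P_k(x)(h)=\lim_{t\to0}t^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\psi(x+jth)$$
uniformly for $\|h\|\le1$. Uniform limits preserve weak continuity, so $P_k(x)\in\mathcal W_k$.

The analytic map $x\mapsto P_k(x)+\mathcal W_k$ into the quotient space thus vanishes on $V$, and hence everywhere. Near any point, $\psi$ is therefore a uniform limit of weakly continuous polynomials. This proves (b). For a polynomial the expansion is finite and valid on all of $H_1$, which gives the last assertion. □

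**Example 5.2** Let $H$ be separable and infinite dimensional, let $\|e\|=1$, and let $0<\varepsilon<1$. The map
$$\psi(x)=x+\varepsilon\sqrt{1+\|x\|^2}\,e$$
is an analytic, Lipschitz, $(1-\varepsilon)$-strongly monotone bijection of $H$. The sequences $x+\delta e_n$ show that it is weakly continuous on no ball. It meets every requirement placed on the link in [5] except weak continuity, and it is not weakly solvable, however small $\varepsilon$ is.

The next result needs no differentiability.

**Theorem 5.3** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous with $|\varphi(t)|\le M(1+|t|)$, and let $\psi(x)=\varphi\circ x$ on $L^2(0,1)$. If $\varphi$ is affine, then $\psi$ is solvable. Otherwise $\psi$ is not weakly solvable.*

*Proof* The affine case follows from Theorem 3.2. Suppose that $\varphi$ is not affine. Let $g_1,g_2,\dots$ be independent standard Gaussian variables on $(0,1)$, and let $H_0$ be the closed span of these and the constants. Each $x\in H_0$ is $m+h$, with $m$ constant and $h$ a centered Gaussian variable. Hence
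$$f(x):=\int_0^1\psi(x)=\Phi(m,\|h\|^2),\qquad\text{where }\Phi(m,s)=\mathbb E\,\varphi(m+\sqrt s\,g_1).$$
For $s>0$, the function $\Phi$ is smooth and satisfies $\partial_s\Phi=\frac12\partial_m^2\Phi$. If $\partial_s\Phi$ vanished identically, then $\varphi=\lim_{s\downarrow0}\Phi(\cdot,s)$ would be affine.

So there is a ball $U\subset H_0$ on which $(m,\|h\|^2)$ stays in a compact rectangle where $s>0$ and $\partial_s\Phi\ne0$. On $U$, the function $f$ has a Lipschitz derivative. For $x\in U$ and small $\delta>0$,
$$x+\delta g_n\rightharpoonup x,\qquad f(x+\delta g_n)\to\Phi(m,\|h\|^2+\delta^2)\ne f(x).$$
Theorem 4.1 applies to $f$. It yields a set $Q_0\subset\mathbb R$ and a family $\mathcal C$ of subsets of $H_0$.

Put $Q=\{y:\int_0^1y\in Q_0\}$. For $C\in\mathcal C$ the two split problems have the same solution, and $P_C=P_CP_{H_0}$. An algorithm that solved these problems for $\psi$ would, after projection of its iterates and its queries to $P_C$ onto $H_0$, contradict Theorem 4.1(a). □

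By contrast, if $\varphi$ is Lipschitz and $\varphi(0)=0$, then $(x_k)\mapsto(\varphi(x_k))$ is weakly continuous on $\ell^2$, and hence solvable.

Finally we treat arbitrary continuous links. Let $q(x)=\sum_k2^{-k}\langle x,e_k\rangle^2$, a weakly continuous positive definite quadratic form, and put
$$\psi^\sharp(x)=(\psi(x),x,q(x))\in H_2\times H_1\times\mathbb R.$$

**Theorem 5.4** *For a continuous map $\psi:H_1\to H_2$, the following are equivalent: $\psi$ is piecewise weakly continuous; $\psi^\sharp$ is solvable; $\psi^\sharp$ is weakly solvable.*

*Proof* If $\psi$ is piecewise weakly continuous, so is $\psi^\sharp$, and Theorem 3.2 applies. Suppose that it is not. We construct a scheme to which Proposition 4.4 applies, beginning as in the proof of Hurewicz's theorem [14].

Choose a closed ball $Y\subset H_1\times H_2$ such that $\Gamma\cap Y$ is not weakly $\sigma$-compact. Give $Y$ its weak topology, which is compact and metrizable. Remove from $Y$ all open sets $O$ for which $O\cap\Gamma$ is $\sigma$-compact, and call the remainder $Z$. The removed part of $\Gamma$ is $\sigma$-compact, so $Z\ne\emptyset$.

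If an open set $O$ meets $Z$, then $O\cap Z\cap\Gamma$ is not $\sigma$-compact, so it is neither empty nor all of $O\cap Z$. Thus $Z\cap\Gamma$ and $Z\setminus\Gamma$ are both dense in $Z$.

The norm is lower semicontinuous on $Z$, so its points of continuity form a dense set $Z_c$. At these points, weak convergence within $Z$ implies norm convergence. Since $\Gamma$ is norm closed, $Z_c\subset\Gamma$.

We now choose products of norm balls $W_s=V_s\times V_s'$, centered in $Z_c$, and balls $\Lambda_s\subset H_1$. Start with any such $W_\emptyset$ and $\Lambda_\emptyset$. The set $W_s$ contains a weak neighborhood in $Z$ of its center. So it contains a point $z_s=(x_s,y_s)\in Z\setminus\Gamma$ and points $(u_n,\psi(u_n))\in Z_c$ converging weakly to $z_s$.

As $y_s\ne\psi(x_s)$, we may assume $\|u_n-x_s\|\to r>0$. Let $\lambda_0$ be the center of $\Lambda_s$, and take $\varepsilon>0$ so small that all the points $\lambda_n=\lambda_0+\varepsilon(u_n-x_s)$ lie in $\Lambda_s$. Put $u_0=x_s$. Since $u_n-x_s\rightharpoonup0$, a subsequence satisfies
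$$\langle\lambda_n,u_n-u_j\rangle\ge\varepsilon r^2/2\qquad(n\ge1,\ j\ge0,\ j\ne n).$$
Choose $W_{sn}$ about $(u_n,\psi(u_n))$ and $\Lambda_{sn}$ about $\lambda_n$, with closures in $W_s$ and $\Lambda_s$. Take these sets and $\delta_s$ so small that $K_s\subset V_s$, $\operatorname{diam}W_{sn}\le2^{-|s|-n}$, and
$$\langle\lambda,u-u'\rangle\ge\varepsilon r^2/4\qquad\Big(\lambda\in\Lambda_{sn},\ u\in\overline V_{sn},\ u'\in K_s\cup\bigcup_{j\ne n}\overline V_{sj}\Big).\tag{5.1}$$
This defines a scheme.

If $b|k\notin T$, take $\lambda\in\Lambda_{b|k}$ and apply (5.1) at the first $k$ levels of $b$. It shows that $\lambda$ strictly separates $x_b$ from $C_T$. Hence $x_b\in C_T$ if and only if $b\in[T]$.

Let $Z'$ consist of all the points $z_s$ and $(x_b,\psi(x_b))$. It is weakly compact. Indeed, a sequence in $Z'$ has a subsequence that is constant, or runs through sets $W_{sn}$ with $s$ fixed and $n\to\infty$, or eventually lies in each $W_{b|k}$ for some $b$. In the last two cases its weak limit is $z_s$ or $(x_b,\psi(x_b))$. By Definition 4.3, distinct points of $Z'$ have distinct first coordinates. Put
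$$Q=\overline{\operatorname{conv}}\{(y,u,q(u)):(u,y)\in Z'\}.$$

Suppose that $\psi^\sharp(x)\in Q$. Then there is a Borel probability measure $\mu$ on $Z'$ with
$$\psi(x)=\int y\,d\mu,\qquad x=\int u\,d\mu,\qquad q(x)=\int q(u)\,d\mu.$$
The last two identities give $\int q(u-x)\,d\mu=0$. So $\mu$ is a point mass, and $(x,\psi(x))\in Z'$. No $z_s$ lies in $\Gamma$, so $x=x_b$ for some $b$.

Thus $(\psi^\sharp)^{-1}(Q)=\{x_b:b\in\mathbb N^{\mathbb N}\}$, and the scheme codes this set. By Proposition 4.4, $\psi^\sharp$ is not weakly solvable. □

**Remark 5.5** For a $C^2$ link that is not analytic, with no component appended, our two conditions do not quite meet. Piecewise weak continuity is sufficient for solvability. By Theorem 4.1, local weak continuity on a dense open set is necessary. We have not determined what is required on the remaining nowhere dense set.
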